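# Effective Lipschitz Constants of Unknown Stochastic Systems Can Be Certified at a Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for finite abstractions of a stochastic system depend on a Lipschitz constant (LC). Zhang et al. (2024) estimate it from $n$ samples at the asymptotic rate $n^{-1/(3+d)}$, given bounds on third derivatives. We remove both the derivative bounds and the dimension $d$ from the rate, by restarting the simulator at chosen states and certifying an *effective* LC.

Let $f$ be any measurable $[0,1]$-valued function on a box, observed in sub-Gaussian noise. The output $\hat L$ of our estimator has a finite-sample guarantee: some Euclidean $\hat L$-Lipschitz function is within mean error $\epsilon$ of $f$ under every distribution whose density relative to the uniform one is at most $C$. If $f$ is Lipschitz, then $\hat L$ is at most the larger of its true LC and a chosen floor, and $\tilde O(C\epsilon^{-3})$ samples are used in every dimension. In high dimension this is optimal, up to logarithms, among non-adaptive designs.

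For a system with a known density bound and a bounded-until specification, the result gives a closeness guarantee for all cell-averaged abstractions at once. The proof rests on a dimension-free inequality for the distance to Lipschitz functions.

## 1 INTRODUCTION

A standard way to verify a continuous-state stochastic system is to partition its state space and analyse the resulting finite Markov chain. With cells of diameter $\delta$, the satisfaction probability of a $k$-step specification changes by at most $k\delta L\mathfrak L$. Here $L$ is the *Lipschitz constant* (LC) of the transition density and $\mathfrak L$ is the volume of the specification set (Soudjani and Abate, 2013).

For an unknown system, Zhang et al. (2024) obtain $L$ by differentiating a kernel density estimate. This leaves two difficulties:

1. The bound on the first derivative needs prior bounds on third derivatives, which are no easier to know.
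2. The rate $n^{-1/(3+d)}$ deteriorates with the dimension.

Neither difficulty is specific to their estimator. A steep region can be too small for any sample to hit, so data alone cannot bound the true LC from above.

The closeness guarantee, however, does not need the true LC. If the transition density is bounded, the system rarely enters a very small region. It is then enough that the relevant functions be close *in mean* to Lipschitz functions. We call the LC of such an approximant an *effective* LC.

The main contribution of this paper is a method that certifies an effective LC of any bounded scalar observable, with no prior smoothness. Let $C$ bound the density relative to the uniform distribution. For a Lipschitz observable, the method uses $\tilde O(C\epsilon^{-3})$ samples at chosen states and loses no multiplicative factor against the true LC (Theorem 3.2). The rate is thus $n^{-1/3}$ up to logarithms, in every dimension. We prove a matching lower bound for non-adaptive designs in high dimension. With exact evaluations and $C=1$, the worst-case cost over all dimensions is $\tilde\Theta(\epsilon^{-2})$, even for adaptive designs (Theorems 3.2 and 3.3).

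Section 4 derives closeness guarantees. For a bounded-until specification, one data set certifies the cell-averaged abstractions of all partitions, and the density bound is the only prior knowledge. For additive Gaussian noise and bounded drift, the guarantee covers all control strategies.

Two qualifications apply. Our target is weaker than that of Zhang et al. and our sampling design is different, so the two rates concern different problems. Also, $C$ can be exponential in $d$ when the noise is small. Theorem 3.3 shows that certifying an effective LC must pay this factor. Proofs are in the supplementary material.

**Related Work.** Many data-driven formal methods take an LC as an input; see the survey of Samari et al. (2026) and, for example, Nazeri et al. (2026). Zhang and Soudjani (2026) add asymptotic confidence bounds to the kernel approach, retaining the derivative bounds and the rate $n^{-1/(3+d)}$. Huang et al. (2023) prove dimension-dependent lower bounds for estimating the true LC. Donoho (1988) showed that roughness functionals admit no useful upper confidence bounds without prior restrictions, and Genovese and Wasserman (2008) proposed covering a smoother surrogate instead. That mean errors suffice under a density bound is familiar from Munos and Szepesvári (2008).

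Our formulation is closest to property testing. Jha and Raskhodnikova (2013), Chakrabarty and Seshadhri (2013) and Berman et al. (2014) test the Lipschitz property for the $\ell_1$ metric, using a number of exact queries that grows with $d$. We borrow the multi-level allocation of samples common in that literature. Dimension-free tests based on the heat semigroup are known for surface area (Kothari et al., 2014; Neeman, 2014), and Ferreira Pinto (2024) combines heat flow and optimal transport to test monotonicity. We know of no earlier dimension-free test for the Euclidean Lipschitz property.

Approximation by Lipschitz functions with a sharp gradient bound was studied in fixed dimension by Müller (1999). Our proof uses McCann's (1997) displacement convexity and a regularisation of transport paths in the manner of Baradat and Monsaingeon (2020). The non-adaptive lower bound uses a data-processing argument from correlation testing (Ahlswede and Csiszár, 1986; Hadar et al., 2019).

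## 2 PRELIMINARIES

### 2.1 Problem Formulation

Consider a discrete-time system with unknown transition kernel $T(x,\cdot)$. A simulator returns an independent sample of $T(x,\cdot)$ for any requested $x$. Let $D\subset\mathbb R^d$ be a box and $\mu$ its uniform probability measure. Distances are Euclidean, and $\operatorname{Lip}(f)\in[0,\infty]$ is the LC of $f$.

An *observable* is a measurable function $f:D\to[0,1]$. A *query* at $x$ returns $f(x)+N$, where $\mathbb E e^{sN}\le e^{s^2/2}$ for all $s$. The noise is drawn afresh for each query, and its law may depend on $x$. Examples are the probability of moving into a region, the probability of satisfying a specification, and a rescaled coordinate of a bounded drift.

A design is *non-adaptive* if its sequence of query points is generated independently of the responses. The responses may decide when to stop.

### 2.2 Effective Lipschitz Constants

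Fix $C\ge1$. Call $\rho$ *admissible* if $0\le\rho\le C$ and $\int\rho\,d\mu\le1$. Define

$$\|g\|_C=\sup_{\rho\text{ admissible}}\int|g|\rho\,d\mu,\qquad \operatorname{dist}_C(f,L)=\min_{\operatorname{Lip}(g)\le L}\|f-g\|_C .$$

For $C=1$ this is the $L^1$ norm. The minimum exists by the Arzelà–Ascoli theorem, since $g$ can be clipped to $[0,1]$.

**Definition 2.1.** A number $L$ is an *$(\epsilon,C)$-effective LC* of $f$ if $\operatorname{dist}_C(f,L)\le\epsilon$.

*Remark.* Single responses at $n$ independent uniform points cannot certify an effective LC for $\epsilon<1/2$. Let $f$ take independent fair values in $\{0,1\}$ on the cells of a grid. As the mesh tends to zero, $\operatorname{dist}_1(f,L)\to1/2$ in probability for each $L$. Meanwhile the data converge in total variation to Bernoulli responses for $f\equiv1/2$. So a method with error probability $\beta$ returns a finite answer on this constant function with probability at most $\beta$.

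### 2.3 Gaussian Smoothing

Translate $D$ to $\prod_i[0,b_i]$ and extend $f$ to be even and $2b_i$-periodic in coordinate $i$. This preserves the LC, and a query outside $D$ becomes a query at the reflected point. We regard $f$ as a function on the resulting torus and also write $\mu$ for the uniform probability measure there. With $\xi\sim\mathcal N(0,I_d)$, put

$$P_tf(x)=\mathbb E f(x+\sqrt t\,\xi),\qquad\text{so that}\qquad \nabla P_tf(x)=t^{-1/2}\,\mathbb E[\xi f(x+\sqrt t\,\xi)].\tag{1}$$

## 3 LC CERTIFICATION METHOD AND ITS OPTIMALITY

### 3.1 Certification Method

For a centre $x$ and a scale $h$, define the random difference

$$Z_h(x,\xi)=\tfrac12\big(f(x+h\xi)-f(x-h\xi)\big).$$

By (1), the Cauchy–Schwarz inequality and the Gaussian Poincaré inequality,

$$|\nabla P_{h^2}f(x)|^2\le h^{-2}\,\mathbb E Z_h(x,\xi)^2\le\operatorname{Lip}(f)^2.\tag{2}$$

Both constants equal one in every dimension. We therefore estimate the middle term.

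A *probe* at $(x,h)$ draws $\xi$ and makes $2\lceil\Theta/h^2\rceil$ queries at each of $x\pm h\xi$, with $\Theta$ defined below. Averaging each half of these responses gives two conditionally independent unbiased estimates $\hat Z,\hat Z'$ of $Z_h(x,\xi)$. Let $K_0$ be a sufficiently large absolute constant.

> **Algorithm 1: Certifying an effective LC**
>
> **Input:** $\epsilon,\beta\in(0,1/2]$, $C\ge1$, and a floor $L_0>0$.
>
> For stages $i=1,2,\dots$:
>
> 1. Set $\Lambda=2^iL_0$ and $\Theta=\lceil K_0\ln(2^iC/(\epsilon\beta))\rceil$. Let $\eta$ be the largest power of $1/4$ not exceeding $\epsilon\Theta^{-5}$. Measure lengths in units of $1/\Lambda$.
> 2. For each $h\in\{\eta,2\eta,4\eta,\dots,\sqrt\eta\}$:
>    - Make $\lceil\Theta Ch/\eta^2\rceil$ *screening* probes, each at its own uniform centre.
>    - For each level $j\ge0$ with $\Delta_j:=2^j\eta^2/h^2\le\Theta^2$, draw $\lceil\Theta C2^j\rceil$ uniform centres. At each centre make $8\Theta$ groups of $\lceil16\Theta^4/\Delta_j^2\rceil$ probes. Let $\hat V$ be the median of the group means of $\hat Z\hat Z'/h^2$.
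> 3. Let $\hat\ell^{\,2}$ be the maximum of $1/4$ and all the values $\hat V-\Delta_j$.
> 4. If $\hat\ell\le1$ and every probe of this stage has $|\hat Z|\le(\Theta-1)h$, return $\hat L=\hat\ell\Lambda$.

This design is non-adaptive, and each query point is marginally uniform on $D$.

### 3.2 From Local Slopes to a Lipschitz Function

The algorithm shows only that smoothed gradients rarely exceed $\hat L$ by much. The following inequality turns this into one globally Lipschitz approximant. Other values of $L$ are covered by rescaling the box.

**Theorem 3.1 (Distance to Lipschitz functions).** Let $D$ be any box, $f:D\to[0,1]$ measurable, $L\in[1/2,1]$ and $C\ge1$. Let $\eta\le1/4$ be a power of $1/2$, and put $\Gamma=\ln(2C/\eta)$. Then

$$\operatorname{dist}_C(f,L)\le\|f-P_{4\eta^2}f\|_C+5\eta\Gamma+\frac{8\Gamma^2}{\eta}\int_{\eta^2}^{2\eta}\big\|(|\nabla P_tf|-L)_+\big\|_C\,dt .$$

*Remark.* For an error of order $\eta$, the slope at scale $h=\sqrt t$ is needed only to accuracy $\eta^2/h^2$. This takes about $h^4/\eta^4$ directions, with $h^{-2}$ noisy responses for each. The coarsest scale $h=\sqrt\eta$ dominates and costs $\eta^{-3}$.

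### 3.3 Sample Complexity

**Theorem 3.2 (Certification).** For every dimension $d$, box $D$ and observable $f$, with probability at least $1-\beta$ both statements hold.

**(a)** If Algorithm 1 stops, then $\hat L$ is an $(\epsilon,C)$-effective LC of $f$.

**(b)** If $\bar L:=\max\{L_0,\operatorname{Lip}(f)\}$ is finite, then it stops with $\hat L\le\bar L$ after

$$O\!\left(\frac{C}{\epsilon^3}\,\ln^{24}\frac{C\bar L}{L_0\epsilon\beta}\right)$$

queries. The implied constant is absolute.

If responses are exact, one query at each point suffices, and $\epsilon^{-3}$ can be replaced by $\epsilon^{-2}$.

*Remark.* Part (a) assumes no regularity, and $\bar L$ is not an input. The logarithmic factor has not been optimised; $\tilde O$ hides such factors below.

### 3.4 Lower Bounds

Call an algorithm *$(\epsilon,C,n)$-accurate on $D$* if, for every observable with $\operatorname{Lip}(f)\le2$, with probability at least $0.9$ it stops within $n$ queries and returns an $(\epsilon,C)$-effective LC

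$$\hat L\le\max\{1,\operatorname{Lip}(f)\}+\epsilon .$$

This asks for less than Theorem 3.2 provides with $L_0=1$ and $\beta=0.1$.

**Theorem 3.3 (Optimality).** There is an absolute constant $c>0$ such that, for $\epsilon\le c$ and $C\ge1$, each of the following holds on some box. The box and its dimension may depend on $\epsilon$ and $C$.

**(a)** With standard Gaussian noise, every non-adaptive $(\epsilon,C,n)$-accurate algorithm has $n\ge cC\epsilon^{-3}$.

**(b)** With exact responses, every $(\epsilon,C,n)$-accurate algorithm has $n\ge c\epsilon^{-2}$.

**(c)** With standard Gaussian noise, every $(\epsilon,C,n)$-accurate algorithm has $n\ge cC\epsilon^{-2}$.

## 4 CLOSENESS GUARANTEES WITHOUT A PRIOR LC

### 4.1 Verification of General Systems

Consider the specification $\psi=\phi_1\,\mathcal U^{\le k}\phi_2$. Let $G$ be the set where $\phi_2$ holds, and $A\subseteq D$ the set where $\phi_1\wedge\neg\phi_2$ holds. Both sets are known.

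**Assumption 1.** A constant $C\ge1$ is known such that $T(x,B)\le C\mu(B)$ for all $x\in D$ and measurable $B\subseteq A$.

A density bound $C_f$, as in Assumption 1(a) of Zhang et al. (2024), gives $C=\max\{1,C_f\operatorname{Vol}(D)\}$.

Define $W_0=0$ and $W_{t+1}=T(\mathbf 1_G+\mathbf 1_AW_t)$ on $D$. For $x\in A$, the value $W_k(x)$ is the probability of satisfying $\psi$. A simulation of at most $t$ steps is a query to $W_t$.

Given a finite partition of $A$ into cells of positive volume, the *cell-averaged abstraction* moves from $q$ to $q'$ with probability $\mu(q)^{-1}\int_qT(x,q')\,d\mu(x)$. Its transitions to the goal and failure states are defined likewise. Let $\hat W_t(q)$ be its $t$-step satisfaction probability.

**Theorem 4.1.** Suppose Assumption 1 holds. For $1\le t<k$, run Algorithm 1 on $W_t$ with accuracy $\epsilon/(2k)$ and error probability $\beta/k$, obtaining $\hat L_t$. With probability at least $1-\beta$ both statements hold.

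**(a)** If the runs stop, then for every $\delta$, every partition as above with cell diameters at most $\delta$, and every cell $q$,

$$\Big|\hat W_k(q)-\frac1{\mu(q)}\int_qW_k\,d\mu\Big|\le\delta\sum_{t<k}\hat L_t+\epsilon .$$

The same bound holds for $|T(\mathbf 1_G+\mathbf 1_A\hat W_{k-1})(x)-W_k(x)|$ at every $x\in A$.

**(b)** Suppose that $T(x,\cdot)$ has a density on $A\cup G$ that is $L$-Lipschitz in $x\in D$, and that $\mathfrak L=\operatorname{Vol}(A\cup G)$ is finite. Then the runs stop with $\hat L_t\le\max\{L_0,L\mathfrak L\}$ after $\tilde O(Ck^5\epsilon^{-3})$ simulated transitions.

*Remark.* If $L_0\le L\mathfrak L$, the certified bound exceeds by at most $\epsilon$ the bound $k\delta L\mathfrak L$ available to someone who knows $L$ exactly. The partition can be chosen or refined after seeing the data. Estimating the abstraction's transition probabilities is a separate step, whose error must be added as in Zhang et al. (2024, Section 4.1).

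### 4.2 Synthesis for Structured Systems

Now let $x(t+1)=g(x(t),a(t))+\sigma w(t)$, with a finite input set $U$, known $\sigma>0$ and independent $w(t)\sim\mathcal N(0,I_d)$. Suppose each coordinate $g_i(\cdot,a)$ is measurable and takes values on $D$ in a known interval of length $R\ge\sigma$. Put $C=\max\{1,\operatorname{Vol}(D)(2\pi\sigma^2)^{-d/2}\}$.

**Corollary 4.2.** Rescale each $g_i(\cdot,a)$ to $[0,1]$ and run Algorithm 1 with accuracy $\epsilon\sigma/(kd|U|R)$ and error probability $\beta/(d|U|)$, obtaining $\hat L_{i,a}$. With probability at least $1-\beta$, if the runs stop, there is a drift $\tilde g$ such that:

1. $\operatorname{Lip}(\tilde g_i(\cdot,a))\le R\hat L_{i,a}\le\max\{RL_0,\operatorname{Lip}(g_i(\cdot,a))\}$ on $D$.
2. Under every strategy and every initial distribution bounded by $C\mu$, the $k$-step path laws of $g$ and $\tilde g$, stopped on leaving $D$, differ by at most $\epsilon$ in total variation.

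## 5 CASE STUDIES

These examples are analytical; no experiments are reported.

**Example 5.1 (Linear system).** Zhang et al. (2024) study $x(t+1)=Fx(t)+w(t)$ with $F=\begin{pmatrix}0.4&0.1\\0&0.5\end{pmatrix}$ and standard Gaussian noise. On $D=[0,2]^2$, Assumption 1 holds with $C=1$, which follows from the noise alone. Since $\operatorname{Lip}(W_t)\le\|F\|/\sqrt{2\pi}<0.21$, the bound certified with $L_0\le0.21$ is at most $0.21k\delta+\epsilon$.

**Example 5.2 (A small discontinuity).** Take a system as in Theorem 4.1(b), with transition budget $n$. Change its kernel arbitrarily on a set $B$ with $\mu(B)\le\beta/(Cn)$, keeping Assumption 1. Its true LC may now be infinite.

Each simulated transition of the original system starts in $B$ with probability at most $C\mu(B)$. Coupling the two experiments shows that, with probability at least $1-3\beta$, the method returns the same finite bound as before and that this bound is valid for the changed system.

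## 6 CONCLUSION

Given a density bound and a restartable simulator, an effective LC of a scalar observable can be certified without derivative bounds, at the rate $n^{-1/3}$ up to logarithms in every dimension. This suffices for the closeness guarantee that motivated LC estimation.

Two questions remain open. For adaptive designs with noisy responses, we only know that the cost lies between $C\epsilon^{-2}$ and $C\epsilon^{-3}$, up to logarithms. Our transport argument is also scalar, and does not certify the operator-norm LC of a vector-valued drift without loss.

---

# Supplementary Material

## A SUPPLEMENTARY OF SECTION 2

We use four standard facts.

**(F1)** If $g$ is $\lambda$-Lipschitz and $\mathbb Eg(\xi)=0$, then $\mathbb Eg(\xi)^2\le\lambda^2$ and $\mathbb P(|g(\xi)|>s\lambda)\le2e^{-s^2/2}$ (Boucheron et al., 2013, Chapters 3 and 5).

**(F2)** Let $N$ be standard normal, and let $Y\in[0,1]$ have mean $p$. Then

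$$\mathbb E[NY]\le p\sqrt{2\ln(1/p)},\qquad \mathbb E[|N|Y]\le p\sqrt{2\ln(2/p)}.$$

Indeed, Jensen's inequality gives $\exp(s\mathbb E[NY]/p)\le\mathbb E[Ye^{sN}]/p\le e^{s^2/2}/p$, and we optimise over $s$. The second bound uses $\mathbb Ee^{s|N|}\le2e^{s^2/2}$.

**(F3)** For measures $\nu_-,\nu_+$ of equal finite mass on $D$, the supremum of $\int g\,d(\nu_+-\nu_-)$ over $1$-Lipschitz $g$ equals the least value $\mathcal W_1$ of $\int|x-y|\,d\pi$ over their couplings (Santambrogio, 2015, Section 3.1).

**(F4)** Suppose also that $\nu_\pm\le C\mu$, and that $\pi$ is an optimal coupling for the cost $|x-y|^p$ with $p>1$. Then for every $s\in[0,1]$, the image of $\pi$ under $(x,y)\mapsto(1-s)x+sy$ is at most $C\mu$ (Santambrogio, 2015, Section 7.3).

## B SUPPLEMENTARY OF SECTION 3

Integrals without a stated measure are with respect to $\mu$.

### B.1 The Proof of Theorem 3.1

Write $e_t=(|\nabla P_tf|-L)_+$ and $E(t)=\|e_t\|_C$.

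**Step 1: Duality.** The norm $\|g\|_C$ is the supremum of $\int g\varphi$ over the convex, weak-$*$ compact set $\{|\varphi|\le C,\ \int|\varphi|\le1\}$. The minimax theorem and (F3) give

$$\operatorname{dist}_C(f,L)=\sup_\varphi\Big\{\int f\varphi-L\,\mathcal W_1(\varphi_-\mu,\varphi_+\mu)\Big\}.$$

Only $\varphi$ with $\int\varphi=0$ occur, because constants are Lipschitz.

Fix such a $\varphi\ne0$. Let $\pi$ couple $\varphi_-\mu$ and $\varphi_+\mu$ optimally for the cost $|x-y|^p$. By Hölder's inequality and comparison with a $\mathcal W_1$-optimal coupling, $\int|x-y|\,d\pi\to\mathcal W_1$ as $p\downarrow1$. It therefore suffices to bound, uniformly in $p>1$,

$$\int\big(f(y)-f(x)-L|x-y|\big)\,d\pi.\tag{3}$$

Pairs with $|x-y|\ge2$ contribute at most zero. Let $J=2/\eta\ge8$. For $1\le j\le J$, let $\pi_j$ be the restriction of $\pi$ to $(j-1)\eta\le|x-y|<j\eta$. Let $m_j$ be its mass, and omit indices with $m_j=0$. Put

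$$\ell_j=j\eta,\qquad \lambda_j=\eta\,2^{\lceil\log_2j\rceil},\qquad H_j=m_j\ln(C/m_j).$$

Then $\ell_j\le\lambda_j\le\min\{2\ell_j,2\}$, and the $\lambda_j$ take at most $1+\log_2J\le2\Gamma$ distinct values. Since $\sum_jm_j\le1$, concavity gives $\sum_jH_j\le\ln(CJ)=\Gamma$.

Move $\pi$ to the torus by applying the same uniformly random coordinate reflections to $x$ and $y$. This changes neither (3) nor the density bound in (F4).

**Step 2: Smoothing each transport path.** Fix $j$ and drop it from $m_j,\ell_j,\lambda_j,H_j$. Define

$$z_s=(1-s)x+sy,\qquad \tau(s)=2\eta^2+\eta\lambda\min\{s,1-s\}.$$

Let $p_\tau$ be the heat kernel of $P_\tau$ relative to $\mu$, and set

$$\rho_s(z)=\int p_{\tau(s)}(z-z_s)\,d\pi_j,\qquad \mathbf v_s(z)=\int(y-x)\,p_{\tau(s)}(z-z_s)\,d\pi_j .$$

These functions are smooth in $z$, and in $s$ away from $1/2$. They satisfy

$$0<\rho\le C,\qquad \int\rho=m,\qquad |\mathbf v|\le\ell\rho,\qquad \partial_s\rho=-\operatorname{div}\mathbf v+\tfrac12\tau'\Delta\rho .$$

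Put $F(s)=\int P_{2\tau(s)}f(z_s)\,d\pi_j$ and $\mathbf w=\mathbf v-\tau'\nabla\rho$. Self-adjointness of $P_\tau$ and integration by parts give

$$F'=\int\nabla P_\tau f\cdot\mathbf v+\tau'\int\rho\,\Delta P_\tau f=\int\nabla P_\tau f\cdot\mathbf w\le L\int|\mathbf w|+\int e_\tau|\mathbf w|.\tag{4}$$

**Step 3: Smoothing barely lengthens the path.** The entropy $S(s)=\int\rho\ln(C/\rho)$ lies in $[0,H]$ by Jensen's inequality. Its derivative is

$$S'=-\int\frac{\mathbf v\cdot\nabla\rho}{\rho}+\frac{\tau'}2\int\frac{|\nabla\rho|^2}{\rho}.$$

Expanding the square therefore gives

$$\int\frac{|\mathbf w|^2}\rho=\int\frac{|\mathbf v|^2}\rho+2\tau'S'\le\ell^2m+2\tau'S'.$$

Also,

$$\int_0^1\tau'S'\,ds=\eta\lambda\big(2S(\tfrac12)-S(0)-S(1)\big)\le2\eta\lambda H .$$

Using $|\mathbf w|\le\ell\rho/2+|\mathbf w|^2/(2\ell\rho)$ and $\lambda\le2\ell$, we obtain

$$\int_0^1\!\!\int|\mathbf w|\,d\mu\,ds\le\ell m+4\eta H\le\int|x-y|\,d\pi_j+\eta m+4\eta H.\tag{5}$$

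**Step 4: The excess slope.** By (1) and (F2),

$$|\nabla\rho|\le\tau^{-1/2}\rho\sqrt{2\ln(C/\rho)}.$$

Since $\tau\ge2\eta^2$ and $|\tau'|=\eta\lambda$,

$$|\mathbf w|\le\lambda\rho\big(1+\sqrt{\ln(C/\rho)}\big)\le\lambda\rho\big(2+\ln(C/\rho)\big).$$

Restore the index $j$, and sum over those $j$ with a common value $\lambda_j=\lambda$. They share the schedule $\tau$, so (F4) gives $\sum_j\rho_j\le C$. It follows that

$$\sum_j|\mathbf w_j|\le\lambda C(2+\ln J),\qquad \int\sum_j|\mathbf w_j|\le\lambda\Big(2+\sum_jH_j\Big).$$

As $\Gamma\ge2$, the function $\sum_j|\mathbf w_j|/(2\lambda\Gamma)$ is admissible. Hence

$$\int_0^1\!\!\int e_\tau\sum_j|\mathbf w_j|\,d\mu\,ds\le2\lambda\Gamma\int_0^1E(\tau(s))\,ds\le\frac{4\Gamma}\eta\int_{\eta^2}^{2\eta}E(t)\,dt.\tag{6}$$

**Step 5: Summation.** We have $2\tau(0)=2\tau(1)=4\eta^2$, and the two marginals of $\pi$ sum to $|\varphi|\mu$. Thus

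$$\sum_j\int\big(f(y)-f(x)\big)\,d\pi_j\le\|f-P_{4\eta^2}f\|_C+\sum_j\big(F_j(1)-F_j(0)\big).$$

Integrate (4), use (5) for each $j$, and use (6) for each of the at most $2\Gamma$ values of $\lambda$. Since $L\le1$ and $\eta+4\eta\Gamma\le5\eta\Gamma$, this gives the required bound on (3). ∎

### B.2 The Proof of Theorem 3.2

Fix stage $i$ and use its units, so that $\Lambda=1$. For large $K_0$ we have $\Theta\ge100$ and $\ln(2C\Theta^2/\eta)\le\Theta/100$. In particular, there are at most $\Theta/4$ scales, and at most $\Theta/4$ levels per scale.

**Cost.** A probe costs $O(\Theta/h^2)$ queries. Screening at scale $h$ costs $O(\Theta^2C/(h\eta^2))$, and level $j$ costs $O(\Theta^7C2^{-j}h^2/\eta^4)$. Since $\eta\le h\le\sqrt\eta$, the stage costs

$$O(\Theta^8C\eta^{-3})=O(\Theta^{23}C\epsilon^{-3}).$$

With exact responses a probe costs two queries, and the stage costs $O(\Theta^7C\eta^{-2})$.

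**The good event.** For $x\sim\mu$, define

$$p_h=\mathbb P(|Z_h(x,\xi)|>\Theta h),\qquad V_h(x)=h^{-2}\,\mathbb E_\xi\big[Z_h^2\,\mathbf 1\{|Z_h|\le\Theta h\}\big]\in[0,\Theta^2].$$

Choose quantiles $q_{h,j}$ with $\mu(V_h>q_{h,j})\le2^{-j}/C\le\mu(V_h\ge q_{h,j})$. Each instance of the following statements fails with probability at most $2e^{-\Theta}$.

1. A probe has $|\hat Z-Z_h|\le h$. This follows from the sub-Gaussian tail bound.
2. If $\operatorname{Lip}(f)\le1$, a probe has $|Z_h|\le(\Theta-2)h$. This is (F1), since $Z_h$ is odd and $h$-Lipschitz in $\xi$.
3. If $p_h>\eta^2/(Ch)$, some screening probe at scale $h$ has $|Z_h|>\Theta h$.
4. Some centre at scale $h$ and level $j$ has $V_h\ge q_{h,j}$.
5. At a centre $x$ of level $j$, we have $|\hat V^\circ-V_h(x)|\le\Delta_j$. Here $\hat V^\circ$ is computed like $\hat V$, but from the variables $h^{-2}\hat Z\hat Z'\mathbf 1\{|Z_h|\le\Theta h\}$.

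For statement 5, these variables have mean $V_h(x)$ and second moment at most $(\Theta^2+1)^2\le4\Theta^4$. By Chebyshev's inequality, a group mean errs by more than $\Delta_j$ with probability at most $1/4$. Hoeffding's inequality then applies to the $8\Theta$ groups.

The number of instances is at most a constant times the number of queries. For large $K_0$, all hold except with probability $\beta2^{-i}$. So they hold at all stages with probability at least $1-\beta$, which we now assume.

If the bound on $|\hat Z|$ in Step 4 of the algorithm holds, statement 1 gives $|Z_h|\le\Theta h$ for every probe. In that case $\hat V=\hat V^\circ$ at every centre.

**Part (b).** By (2), $V_h\le\operatorname{Lip}(f)^2$. Whenever the bound on $|\hat Z|$ holds, statement 5 gives $\hat\ell\le\max\{1/2,\operatorname{Lip}(f)\}$. If $\operatorname{Lip}(f)\le1$, statements 1 and 2 give the bound on $|\hat Z|$, so the stage stops.

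In the original units, the algorithm therefore stops no later than the first stage with $\Lambda\ge\operatorname{Lip}(f)$. Every stage reached has $\Lambda/2\le\bar L$, so $\hat L\le\bar L$. Summing the cost over at most $1+\log_2(\bar L/L_0)$ stages proves the query bound.

**Part (a).** Suppose the stage stops, and put $\gamma=\eta^2/h^2$. Statement 3 gives $Cp_h\le\gamma h$. Statements 4 and 5 give $\hat\ell^{\,2}\ge q_{h,j}-2\Delta_j$, so

$$\mu\big(V_h-\hat\ell^{\,2}>2\Delta_j\big)\le2^{-j}/C .$$

The intervals $[0,2\Delta_0]$ and $[2\Delta_j,4\Delta_j]$ cover $[0,\Theta^2]$. Integrating tails against an admissible density, and using $\hat\ell\ge1/2$, yields

$$\big\|(\sqrt{V_h}-\hat\ell)_+\big\|_C\le\big\|(V_h-\hat\ell^{\,2})_+\big\|_C\le2\Delta_0+\sum_j2\Delta_j2^{-j}\le\Theta\gamma.\tag{7}$$

By (1), $h\nabla P_{h^2}f(x)=\mathbb E[\xi Z_h]$. Let $N$ be the component of $\xi$ along this vector, or along a fixed direction if it vanishes. Split the expectation according to whether $|Z_h|\le\Theta h$. Cauchy–Schwarz and $|Z_h|\le1$ give

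$$|\nabla P_{h^2}f(x)|\le\sqrt{V_h(x)}+h^{-1}\,\mathbb E_\xi\big[|N|\,\mathbf 1\{|Z_h|>\Theta h\}\big].$$

Integrate the last term against an admissible density. The event in it has mass at most $Cp_h\le\gamma h$, and $N$ is standard normal for each $x$. By (F2), the integral is at most $\gamma\sqrt{2\ln(2/(\gamma h))}\le\Theta\gamma$. With (7), and with $E$ defined as in B.1 for $L=\hat\ell$, this shows

$$E(h^2)\le2\Theta\eta^2/h^2 .$$

For $t\ge h^2$, Jensen's inequality gives $e_t\le P_{t-h^2}e_{h^2}$. The norm $\|\cdot\|_C$ is translation invariant on the torus, so $E(t)\le E(h^2)$. The intervals $[h^2,4h^2]$ cover $[\eta^2,2\eta]$, and therefore

$$\int_{\eta^2}^{2\eta}E(t)\,dt\le6\Theta^2\eta^2 .$$

Finally, $f(z)-P_{4\eta^2}f(z)=2\,\mathbb EZ_\eta(z-\eta\xi,\xi)$. If $z$ is uniform on the torus, then $z-\eta\xi$ is uniform and independent of $\xi$. Hence

$$\|f-P_{4\eta^2}f\|_C\le2\Theta\eta+Cp_\eta\le3\Theta\eta .$$

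Theorem 3.1, with $\Gamma\le\Theta$, now gives

$$\operatorname{dist}_C(f,\hat\ell)\le8\Theta\eta+48\Theta^4\eta\le\Theta^5\eta\le\epsilon.\qquad∎$$

### B.3 The Proof of Theorem 3.3

**A common construction for (a) and (b).** Let $\theta>0$ be below a small absolute constant. Fix integers $M$ and $K$, chosen below, and take $m$ large. The notation $o(1)$ refers to $m\to\infty$.

Let $D=[0,Km]\times[0,1]^{Mm}$. Cut the first coordinate into $K$ slabs of length $m$. Split the remaining coordinates into $M$ blocks $B_i$ of size $m$, and put

$$S_i(x)=\frac{\sqrt2}{\pi\sqrt m}\sum_{j\in B_i}\cos\pi x_j,\qquad Q_i=|\nabla S_i|^2=\frac2m\sum_{j\in B_i}\sin^2\pi x_j .$$

The gradients $\nabla S_i$ are orthogonal and have no normal component on $\partial D$. Moreover, $\Delta S_i=-\pi^2S_i$. By the central limit theorem, $S=(S_i)$ tends in law to $\mathcal N(0,\pi^{-2}I_M)$.

Choose a slab $\iota$. Let $\chi_0$ vanish outside it and rise linearly to one over a distance $\sqrt m$ from each of its ends. Define

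$$\chi=\chi_0\prod_{i=1}^M\min\big\{1,\ (2-m^{1/4}|Q_i-1|)_+\big\}.$$

Each $Q_i$ has mean one, variance $1/(2m)$, and gradient of norm at most $2\pi/\sqrt m$. Thus $\|\nabla\chi\|_\infty=o(1)$, and $\chi=1$ on a fraction $1-o(1)$ of the slab.

For $a,b\in\mathbb R^M$ of norm at most $2$, put $u=a\cdot S$ and $v=b\cdot S$. Uniformly in $a,b$ and on the support of $\chi$,

$$|\nabla u|^2=|a|^2+o(1),\qquad |\nabla v|^2=|b|^2+o(1),\qquad \nabla u\cdot\nabla v=a\cdot b+o(1).$$

Let $[u]$ denote $u$ clipped to $[-1/4,1/4]$, and let $\zeta(u)=(1-4|u|)_+$. Write $\mathbb E_\iota$ for the average over the slab. For large $m$, $\mathbb E_\iota\zeta(u)$ is at least an absolute constant $c_1>0$.

For Lipschitz $f,g,\psi$ and the field $X=\psi\nabla u$, integration by parts gives

$$\mathbb E_\iota[\nabla(f-g)\cdot X]\le\|\operatorname{div}X\|_\infty\,\mathbb E_\iota|f-g|.\tag{8}$$

**Part (a).** Take $K=\lceil C\rceil$ and $M=\lceil1600/\theta\rceil$. Choose $\iota$ uniformly, and let $a,b$ be uniform on $\{\pm M^{-1/2}\}^M$. Under $H_0$ they are independent. Under $H_1$ the pairs $(a_i,b_i)$ are independent, each with correlation $\varrho=9\sqrt\theta$. Define

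$$f=\tfrac12+\chi\,\big([u]+\theta\sin\omega\big),\qquad \omega=v/\sqrt\theta .$$

Let $\kappa=a\cdot b/\sqrt\theta$. By Chebyshev's inequality, with probability at least $0.99$ we have $|\kappa|\le1/4$ under $H_0$, and $\kappa\in[8,10]$ under $H_1$. Almost everywhere,

$$|\nabla f|^2\le1+2\theta|\kappa|+\theta+o(1).$$

On these events, $\operatorname{Lip}(f)\le1+0.8\theta$ under $H_0$ and $\operatorname{Lip}(f)\le2$ under $H_1$.

*Separation.* Suppose $\kappa\in[8,10]$ and $\operatorname{Lip}(g)\le1+\theta$. Use (8) with $\psi=\chi\,\zeta(u)(1+\cos\omega)$. Since $\Delta u=-\pi^2u$ and $\nabla\omega\cdot\nabla u=\kappa+o(1)$,

$$\|\operatorname{div}X\|_\infty\le\pi^2/2+8+10+o(1)\le24 .$$

On the other hand,

$$\mathbb E_\iota[\nabla(f-g)\cdot X]\ge\theta\,\mathbb E_\iota\big[\zeta(u)(1+\cos\omega)(\kappa\cos\omega-1)\big]-o(1).$$

In the Gaussian limit, $\omega$ has conditional variance $(1-\kappa^2\theta)/(\pi^2\theta)$ given $u$. The conditional means of $\cos\omega$ and $\cos2\omega$ thus tend to zero uniformly as $\theta\to0$. So the conditional mean of $(1+\cos\omega)(\kappa\cos\omega-1)$ tends to $\kappa/2-1\ge3$.

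For small $\theta$ and large $m$, (8) now gives $\mathbb E_\iota|f-g|\ge c_1\theta/12$. The function equal to $C$ on the slab and zero elsewhere is admissible, and $C/K\ge1/2$. Hence

$$\operatorname{dist}_C(f,1+\theta)\ge c_1\theta/24.\tag{9}$$

Set $\theta=48\epsilon/c_1$. Then the right side of (9) exceeds $\epsilon$, and $\epsilon\le\theta/48$. Consider the event that an accurate algorithm stops within $n$ queries with $\hat L\le1+\theta$. It has probability at least $0.89$ under $H_0$ and at most $0.11$ under $H_1$. By Pinsker's inequality, the Kullback–Leibler divergence between the two data laws is at least one.

*Information bound.* Condition on the first $n$ design points and on $\iota$. These are independent of $a$, $b$ and the noise, because the design is non-adaptive. Reveal $a$, and subtract $\frac12+\chi[u]$ from each response. The resulting vector $Y$ depends only on $b$ and the noise.

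The law of $(a,Y)$ under $H_0$ is the product of its marginals under $H_1$. So the divergence is at most the average of the mutual information $I(a;Y)$ under $H_1$.

The information that an observation carries about a uniform sign is $\mathbb E\Phi(z)$, where $z$ is the posterior mean of the sign and

$$\Phi(z)=\sum_{l\ge1}\frac{z^{2l}}{2l(2l-1)} .$$

Clearly $\Phi(\varrho z)\le\varrho^2\Phi(z)$. Each $a_i$ is obtained from $b_i$ by an independent random sign flip. Therefore

$$I(a;Y)=\sum_iI(a_i;Y,a_{<i})\le\sum_iI(a_i;Y,b_{<i})\le\varrho^2\sum_iI(b_i;Y,b_{<i})=\varrho^2I(b;Y).$$

Comparison with pure noise bounds $I(b;Y)$ by $\theta^2/2$ times the number of queries inside the slab. That number has mean at most $n/K$. Thus

$$1\le\frac{81\,n\theta^3}{2K},$$

which proves (a).

**Part (b).** It suffices to treat $C=1$, since $\|\cdot\|_C\ge\|\cdot\|_1$. Take $K=1$, $f=\frac12+\chi[u]$ and $a\sim\mathcal N(0,s^2I_M/M)$. Let $s=1$ under $H_0$ and $s=1+4\theta$ under $H_1$. Choose $M$ so that $\big||a|-s\big|\le\theta/2$ with probability at least $0.99$.

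On this event, $\operatorname{Lip}(f)\le1+0.8\theta$ under $H_0$ and $\operatorname{Lip}(f)\le2$ under $H_1$. Under $H_1$, use (8) with $\psi=\chi\zeta(u)$. Then $\|\operatorname{div}X\|_\infty\le24$, and for $\operatorname{Lip}(g)\le1+\theta$,

$$\mathbb E_\iota[\nabla(f-g)\cdot X]\ge|a|\,(|a|-1-\theta)\,\mathbb E_\iota\zeta(u)-o(1)\ge2c_1\theta .$$

So (9) holds. With the same choice of $\theta$, the divergence between the data laws must again be at least one.

An exact response is a known function of the linear form $a\cdot S(x)$. Orthogonalise the adaptively chosen vectors $S(x)$ in order. Each query then reveals at most one new independent $\mathcal N(0,s^2/M)$ variable. The divergence is therefore $O(n\theta^2)$, which proves (b).

**Part (c).** Let $\theta=64\epsilon$, $K=\lceil C\rceil$ and $D=[0,K\theta]$. Compare $f_0\equiv1/2$ with $f_\iota$, which adds a tent of slopes $\pm2$ and height $\theta$ on the $\iota$-th interval of length $\theta$.

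If $\operatorname{Lip}(g)\le1+\epsilon$, then $f_\iota-g$ is monotone on each half of this interval, with slope of magnitude at least $1/2$. Its mean absolute value there is at least $\theta/16$. Hence

$$\operatorname{dist}_C(f_\iota,1+\epsilon)\ge\theta/32>\epsilon,$$

and an accurate algorithm distinguishes $f_0$ from every $f_\iota$.

Under $f_0$, some interval receives at most $n/K$ of the first $n$ queries in expectation. For that $\iota$, the divergence is at most $n\theta^2/(2K)$. Pinsker's inequality gives (c). ∎

## C SUPPLEMENTARY OF SECTION 4

### C.1 The Proof of Theorem 4.1

Work on the event where Theorem 3.2 holds for all the runs, and let $\epsilon'=\epsilon/(2k)$. If the runs stop, there are $\hat L_t$-Lipschitz functions $g_t$ with $\|W_t-g_t\|_C\le\epsilon'$. These functions do not depend on any partition.

Fix a partition of $A$, and let $\Pi$ denote averaging over its cells. On $A$,

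$$|\Pi W_t-W_t|\le\delta\hat L_t+|W_t-g_t|+\Pi|W_t-g_t| .$$

By Assumption 1, the restriction of $T(x,\cdot)$ to $A$ has an admissible density. The operator $\Pi$ is self-adjoint and preserves admissibility. So for every $x\in D$,

$$T\big(\mathbf 1_A|\Pi W_t-W_t|\big)(x)\le\delta\hat L_t+2\epsilon' .$$

Let $d_t=\sup_A|\hat W_t-\Pi W_t|$, so that $d_1=0$. For every $x\in D$,

$$\big|T(\mathbf 1_G+\mathbf 1_A\hat W_t)(x)-W_{t+1}(x)\big|\le d_t+\delta\hat L_t+2\epsilon' .$$

Since $\hat W_{t+1}=\Pi T(\mathbf 1_G+\mathbf 1_A\hat W_t)$, the same quantity bounds $d_{t+1}$. Induction proves both claims in (a).

For (b), $W_t(x)$ is the integral of the transition density against a $[0,1]$-valued function supported on $A\cup G$. Hence $\operatorname{Lip}(W_t)\le L\mathfrak L$. By Theorem 3.2(b), each of the $k-1$ runs makes $\tilde O(Ck^3\epsilon^{-3})$ queries of at most $k$ transitions each. ∎

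### C.2 The Proof of Corollary 4.2

After rescaling, the noise has standard deviation $\sigma/R\le1$. Theorem 3.2 gives a drift $\tilde g$ with the stated LCs and

$$\|g_i(\cdot,a)-\tilde g_i(\cdot,a)\|_C\le\frac{\epsilon\sigma}{kd|U|}.$$

At a state $x$ and input $a$, the two Gaussian transition laws differ in total variation by at most $\sigma^{-1}\sum_i|g_i(x,a)-\tilde g_i(x,a)|$. Couple the systems maximally at each step until they disagree or leave $D$.

Under any strategy, the law of the true state, restricted to $D$, is bounded by $C\mu$ at every time. Summing over coordinates and inputs shows that a first disagreement at any given step has probability at most $\epsilon/k$. Summing over the $k$ steps completes the proof. ∎
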